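# Convex formulas for the Rayleigh quotient with symmetric constraints: a sharp factor two and an infinite gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S_0,\ldots,S_k\in\mathbb C^{n,n}$ be symmetric, and let $\widetilde m(H)$ be the minimum of $v^*Hv$ over the unit vectors with $v^TS_jv=0$ for all $j$. For $k=0$ it is given by Karow's second-eigenvalue formula. We study how well $\widetilde m$ can be approximated, in relative error on positive semidefinite $H$, by convex programs of any finite size in which $H$ enters affinely. For one constraint of rank at least five, the infimum of the factors achievable by semidefinite programs is exactly $2$. For two or more constraints that satisfy a rank condition, no finite factor is achievable by semidefinite programs. This remains true if the program may also contain finitely many one-constraint problems of arbitrary sizes. The rank condition holds for generic constraints when $n\ge 2k+7$. We apply the results to the constraints arising from structured matrix polynomials, to multipliers for $\mu$-values, and to product vectors.

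**Keywords:** Rayleigh quotient, symmetric constraints, $\mu$-values, eigenvalue backward error, semidefinite programming, conic lifts

## 1. Introduction

Fix $n\ge2$ and symmetric matrices $S_0,\ldots,S_k\in\mathbb C^{n,n}$, and assume that the cone
$$X=\{v\in\mathbb C^n:\ v^TS_jv=0\ \text{ for } j=0,\ldots,k\}$$
is not $\{0\}$. For Hermitian $H$, consider
$$m(H)=\max_{v\in X,\ \|v\|=1}v^*Hv,\qquad \widetilde m(H)=\min_{v\in X,\ \|v\|=1}v^*Hv=-m(-H). \tag{$\mathcal P$}$$

The case $k=0$ governs the $\mu$-value for skew-symmetric perturbations. Karow [11] solved it by minimizing the second largest eigenvalue of a Hermitian pencil. Several constraints appear in the eigenvalue backward errors of T-palindromic, T-even and related matrix polynomials [5, 16]. This led Prajapati and Sharma [13] to seek an extension of Karow's theorem. They obtained an upper bound on $m$, which they show to be exact under a simplicity assumption and evaluate by global optimization. For Hermitian polynomials, in contrast, the backward error comes from minimizing the *largest* eigenvalue of an affine family [4], which is a semidefinite program.

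Since $m$ is convex in $H$, two questions arise. Can the second eigenvalue in Karow's formula be traded for a semidefinite program, perhaps a much larger one? Can several constraints be reduced to Karow's formula by a convex construction? To make these precise, put
$$\mathcal K(R)=\{G\in{\rm Herm}(N):\ b^*Gb\ge0\ \text{ whenever } b^TRb=0\}$$
for a symmetric $R\in\mathbb C^{N,N}$. Karow's formula decides membership in this cone, and $\mathcal K(0)$ is the positive semidefinite cone.

**Definition 1.1.** A *Karow-type bound* is a function of the form
$$r(H)=\sup\{\gamma:\ \text{there is a real vector } y \text{ with } \mathcal L_j(H,\gamma,y)\in\mathcal K(R_j),\ j=1,\ldots,J\}, \tag{1.1}$$
with fixed real-affine maps $\mathcal L_j$ and fixed symmetric matrices $R_j$. It is *semidefinite* if all $R_j=0$. It *has factor* $C\geq 1$ if
$$r(H)\le\widetilde m(H)\le C\,r(H)\qquad\text{for all }H\succeq0 .$$
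The infimum of the factors of all semidefinite bounds is $\alpha_{\rm sd}$. The infimum for all Karow-type bounds is $\alpha_{\rm K}$. An empty infimum is $\infty$.

The number, sizes and coefficients of the blocks may depend on $S_0,\ldots,S_k$ in any way. Semidefinite bounds include every formula $\sup_y\lambda_{\min}(\mathcal L(H,y))$ with $\mathcal L$ affine, and every level of the usual moment hierarchy. A Karow-type bound may, for example, split $H$ optimally into pieces and treat each piece with its own fixed combination of the constraints. It may also do this after lifting $v$ to a vector of monomials in $v$ and $\bar v$. Clearly $\alpha_{\rm K}\le\alpha_{\rm sd}$, and $\alpha_{\rm K}=1$ when $k=0$.

The closest earlier work concerns exact semidefinite representations. Scheiderer [15] found the first convex semialgebraic sets without one. Later examples include separable states [7], cones of curvature operators [1], copositive matrices [3] and certain hyperbolicity cones [12]. For separable states there are also lower bounds on the size of additive approximations [8]. The results below concern relative approximation by programs of unlimited size, and they allow building blocks that have no semidefinite representation themselves.

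### 1.1. Contribution and outline of the paper

Section 2 fixes notation and collects the tools.

Section 3 answers both questions (Theorem 3.9).

- If $k=0$ and ${\rm rank}\,S_0\ge5$, then $\alpha_{\rm sd}=2$. For smaller rank, an exact semidefinite formula follows from classical results.
- If $k\ge1$, ${\rm rank}\,S_0\ge2k+7$, and ${\rm rank}(S_1+tS_0)\ge2k+5$ for all $t\in\mathbb C$, then $\alpha_{\rm K}=\alpha_{\rm sd}=\infty$.

For instance, with $S_0=I_9$ and $S_1={\rm diag}(1,\ldots,9)$, no Karow-type bound has a finite factor.

The lower bounds start from the factorization principle of Gouveia, Parrilo and Thomas [9] and from rescaling at a generic point, as used by Scheiderer [15] and Fawzi [7]. That method turns a semidefinite program into sums of squares, but a block $\mathcal K(R)$ need not produce a sum of squares. The main new step, Lemma 3.5, describes what such a block can contribute in degree four. Its proof uses Karow's theorem itself.

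Section 4 gives the applications.

## 2. Preliminaries

We write ${\rm Herm}(N)$ and ${\rm Sym}(N)$ for the Hermitian and the complex symmetric matrices of size $N$, and $G[v]=v^*Gv$. A vector $b$ is *$R$-isotropic* if $b^TRb=0$. If ${\rm rank}\,R\ge3$, the isotropic vectors form an irreducible variety that spans $\mathbb C^N$. If the rank is $1$ or $2$, they form one or two hyperplanes. A *real polynomial* on $\mathbb C^d$ is a real-valued polynomial in ${\rm Re}\,z$ and ${\rm Im}\,z$. It is *sos* if it is a sum of squares of real polynomials.

**Theorem 2.1** (Karow [11]; see [13, Theorem 2.1]). *Let $G\in{\rm Herm}(N)$ and $R\in{\rm Sym}(N)$ with ${\rm rank}\,R\ge2$. With $\lambda_2$ denoting the second largest eigenvalue,*
$$\max\{G[b]:\ \|b\|=1,\ b^TRb=0\}=\min_{t\ge0}\lambda_2\begin{bmatrix}G&t\overline R\\ tR&\overline G\end{bmatrix}.$$

The block matrix is unitarily similar to the matrix of the real quadratic form $G[b]+t\,{\rm Re}\,b^TRb$ on $\mathbb C^N=\mathbb R^{2N}$. Applying the theorem to $-G$ gives, for ${\rm rank}\,R\ge2$,
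$$G\in\mathcal K(R)\iff G[b]+t\,{\rm Re}\,b^TRb\ \text{ has at most one negative eigenvalue for some } t\in\mathbb R. \tag{2.1}$$
The implication from right to left holds because an isotropic $b$ with $G[b]<0$ gives the negative real plane $\mathbb Cb$.

**Theorem 2.2** (Størmer, Woronowicz; see [17]). *Let $\Gamma$ denote partial transposition on $\mathbb C^2\otimes\mathbb C^2$. Then $\rho\succeq0$ and $\rho^\Gamma\succeq0$ if and only if $\rho$ is a sum of matrices $yy^*$ with each $y$ of the form $y_1\otimes y_2$.*

We also use conic duality under Slater's condition, and two standard facts of semialgebraic geometry [2]. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map on a semialgebraic analytic manifold is analytic on a dense open subset.

The next lemma is a form of the rescaling argument of [7, 15].

**Lemma 2.3.** *Let all functions be real analytic on a connected neighbourhood of $0\in\mathbb R^D$, and let $\epsilon_\nu\downarrow0$.*

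1. *If the values of $b$ span $\mathbb C^N$, there are invertible matrices $E_\nu$ such that $E_\nu^{-1}b(\epsilon_\nu z)$ converges pointwise to a polynomial map $\hat b(z)$ whose values span $\mathbb C^N$. The same holds with $\mathbb R^N$.*
2. *Let $U$ be a finite-dimensional space of real functions, and let $f_\nu(\epsilon_\nu z)$ be bounded for each $z$. If all $f_\nu\in U$, a subsequence of $f_\nu(\epsilon_\nu z)$ converges pointwise to a polynomial. If instead each $f_\nu$ is a sum of squares of elements of $U$, a subsequence converges to an sos polynomial.*

*Proof.* In the span of the components of $b$, choose a basis adapted to the filtration by order of vanishing at $0$. The lowest-order Taylor parts of the basis elements are then linearly independent. Divide an element of order $j$, evaluated at $\epsilon_\nu z$, by $\epsilon_\nu^j$. This proves 1.

Apply 1 to a basis of $U$, obtaining vector functions $u_\nu\to\hat u$. Then $f_\nu(\epsilon_\nu z)$ equals $c_\nu^Tu_\nu(z)$ in the first case, and $\|W_\nu u_\nu(z)\|^2$ with a square matrix $W_\nu$ in the second. Evaluation at points where the values of $\hat u$ form a basis shows that $c_\nu$, respectively $W_\nu$, is bounded. Pass to a convergent subsequence. ∎

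We call a tuple $q=(q_1,\ldots,q_l)$ of complex quadratic forms $q_j(z)=z^TB_jz$ on $\mathbb C^d$ *admissible* in either of two cases:

- $l=1$ and ${\rm rank}\,q_1\ge3$;
- $l=2$, ${\rm rank}\,q_1\ge5$, and ${\rm rank}(q_2+tq_1)\ge3$ for all $t\in\mathbb C$.

**Lemma 2.4.** *Let $q$ be admissible and let $Z=q^{-1}(0)$.*

1. *A real quadratic form that vanishes on $Z$ equals ${\rm Re}\,t^Tq$ for some $t\in\mathbb C^l$.*
2. *A real polynomial $P(z,w)$ of degree at most two on $\mathbb C^d\times\mathbb C^l$ with $P(z,q(z))\equiv0$ equals ${\rm Re}\,t^T(w-q(z))$ for some $t\in\mathbb C^l$.*

*Proof.* The ideal generated by $q$ is prime. For $l=1$ this holds because $q_1$ is irreducible. For $l=2$, the ring $\mathbb C[z]/(q_1)$ is factorial by Klein's theorem, since ${\rm rank}\,q_1\geq 5$ [10, Exercise II.6.5]. In this graded ring $q_2$ is irreducible, because a factorization would make some $q_2+tq_1$ a product of two linear forms. In both cases, therefore, $Z$ is irreducible and lies in no hyperplane.

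For 1, write the form as ${\rm Re}\,z^TBz+z^*Ez$ with $E$ Hermitian. Since $Z$ is invariant under $z\mapsto e^{i\theta}z$, both $z^TBz$ and $z^*Ez$ vanish on $Z$. By the Nullstellensatz, $z^TBz=t^Tq$. Let $\psi$ be a holomorphic chart of the smooth part of $Z$. The function $\psi(a)^*E\psi(a')$ is antiholomorphic in $a$, holomorphic in $a'$ and zero for $a=a'$, so it vanishes identically. The image of $\psi$ is Zariski dense in $Z$ and hence spans $\mathbb C^d$. Thus $E=0$.

For 2, separate $P(z,q(z))$ by bidegree in $(z,\bar z)$. Up to conjugation, the terms of $P$ that are quadratic in $w$, or bilinear in $z$ and $w$, contribute exactly the bidegrees $(2,2)$, $(2,1)$, $(4,0)$ and $(3,0)$.

The terms giving $(2,2)$ and $(2,1)$ are zero because the $q_j$ are linearly independent. Those giving $(4,0)$ are zero because a quadratic form in at most two variables splits into linear factors. Those giving $(3,0)$ are zero because the $q_j$ are irreducible and not proportional. So $P=P_0(z)+{\rm Re}\,t^Tw$, and then $P_0=-{\rm Re}\,t^Tq$. ∎

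## 3. Approximating the Rayleigh quotient with symmetric constraints

### 3.1. Semidefinite bounds for one constraint

In this subsection $k=0$ and $s(v)=v^TS_0v$. The first lemma is a direct consequence of Theorem 2.2.

**Lemma 3.1.** *If ${\rm rank}\,S_0\le4$, then $\widetilde m$ is itself a semidefinite bound.*

*Proof.* Choose a linear map $B:\mathbb C^n\to\mathbb C^{2,2}=\mathbb C^2\otimes\mathbb C^2$ with $s(v)=\det(Bv)$. By the minimax theorem,
$$\sup_{Q\succeq0}\lambda_{\min}(H-B^*Q^\Gamma B)=\min\{{\rm tr}\,H\rho:\ \rho\succeq0,\ {\rm tr}\,\rho=1,\ (B\rho B^*)^\Gamma\succeq0\}.$$
For a unit vector $v\in X$, the matrix $vv^*$ is feasible on the right. Conversely, let $\rho=VV^*$ be feasible. By Theorem 2.2, $B\rho B^*=YY^*$, where the columns of $Y$ are product vectors. After padding with zero columns, $BVU=Y$ for a unitary $U$. The columns of $VU$ lie in $X$, so ${\rm tr}\,H\rho\ge\widetilde m(H)$. ∎

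For larger rank we use the usual Lagrangian relaxation on finitely many affine hyperplanes.

**Lemma 3.2.** *If ${\rm rank}\,S_0\ge3$, then for each $\epsilon>0$ there is a semidefinite bound with factor $2(1+\epsilon)$.*

*Proof.* Let $H\succeq0$. For a unit vector $a$, put $\mathcal A=\{v:a^*v=1\}$ and
$$\tau_a=\inf\{H[v]:\ v\in\mathcal A,\ s(v)=0\},$$
$$r_a(H)=\sup\{\gamma:\ \text{for some } t\in\mathbb C,\ \ H[v]+{\rm Re}\,t\,s(v)\ge\gamma\ \text{ on }\mathcal A\}.$$
Nonnegativity of a quadratic polynomial on an affine space is a linear matrix inequality. Clearly $r_a(H)\le\tau_a$. We claim that $r_a(H)\ge\tau_a/2$.

For $\sigma\in\mathbb C$, let $\theta(\sigma)$ be the infimum of $\mathbb E\,H[v]$ over finitely supported random vectors $v\in\mathcal A$ with $\mathbb E\,s(v)=\sigma$. Since $s$ is a nonconstant polynomial on $\mathcal A$, it takes every value. So $\theta$ is a finite convex function on $\mathbb C$. A subgradient at $0$ gives a $t$ with $H[v]+{\rm Re}\,t\,s(v)\ge\theta(0)$ on $\mathcal A$. Hence $r_a(H)\ge\theta(0)$.

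Now let $\mathbb E\,s(v)=0$, and write $v=u+\xi$ with $u=\mathbb E\,v$. Then
$$s(u)=-\mathbb E\,s(\xi),\qquad \mathbb E\,H[v]=H[u]+\mathbb E\,H[\xi].$$
If $s(u)=0$, then $\tau_a\le\mathbb E\,H[v]$. Otherwise some value $\xi_0$ of $\xi$ has $s(\xi_0)\ne0$ and
$$\frac{H[\xi_0]}{|s(\xi_0)|}\le\frac{\mathbb E\,H[\xi]}{\mathbb E\,|s(\xi)|}\le\frac{\mathbb E\,H[\xi]}{|s(u)|}.$$
The roots of $c\mapsto s(u+c\xi_0)$ have product $s(u)/s(\xi_0)$, so one of them satisfies $|c|^2\le|s(u)/s(\xi_0)|$. For this root,
$$\tau_a\le H[u+c\xi_0]\le2H[u]+2|c|^2H[\xi_0]\le2\,\mathbb E\,H[v].$$
This proves the claim.

Choose finitely many unit vectors $a$ such that every unit vector $v$ has $|a^*v|^2\ge1/(1+\epsilon)$ for one of them. Then $\widetilde m(H)\le\min_a\tau_a\le(1+\epsilon)\widetilde m(H)$. The required bound is $(1+\epsilon)^{-1}\min_ar_a$. ∎

### 3.2. Factorization of a Karow-type bound

We begin with the faces of $\mathcal K(R)$.

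**Lemma 3.3.** *Let $R=0$ or ${\rm rank}\,R\ge3$, let $e\ne0$ be $R$-isotropic, and let $G$ be Hermitian with $G[e]=0$.*

1. *If $Re=0$, then $G\in\mathcal K(R)$ if and only if $Ge=0$ and $G|_{e^\perp}\in\mathcal K(R|_{e^\perp})$.*
2. *If $Re\ne0$, then $G\in\mathcal K(R)$ if and only if, for some $t\in\mathbb C$,*
$$G[b]+{\rm Re}\,t\,b^TRb\ge0\qquad\text{for all } b \text{ with } e^TRb=1 .$$
*In that case $e^*G=\tau e^TR$ for some $\tau\in\mathbb C$.*

*Proof.* In case 1, let $G\in\mathcal K(R)$. For isotropic $b$ we have $G[b+\lambda e]\ge0$ for all $\lambda\in\mathbb C$, so $b^*Ge=0$. The isotropic vectors span, hence $Ge=0$. The rest of 1 is immediate.

In case 2, let $G\in\mathcal K(R)$. Then $e$ minimizes $G$ on the quadric, which is smooth at $e$ with tangent space $\{b:e^TRb=0\}$. Hence $e^*G=\tau e^TR$. If $e^TRb=1$, the vector $b-\frac12(b^TRb)e$ is isotropic, and the value of $G$ there is $G[b]-{\rm Re}\,\bar\tau\,b^TRb$. This gives the inequality.

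Conversely, the inequality makes $G$ nonnegative on the isotropic vectors with $e^TRb\ne0$. These are dense in the irreducible quadric. ∎

The next lemma combines facial reduction [6] with the factorization argument of [9].

**Lemma 3.4.** *Let $r$ be a Karow-type bound with $r(H)\le\widetilde m(H)$ for all $H\succeq0$. There are finitely many symmetric matrices $R_j$, and semialgebraic maps $b_j$ on $X$ with $R_j$-isotropic values, with the following property. For every $H\succeq0$ and every $\gamma<r(H)$, there are $H_j\in\mathcal K(R_j)$ such that*
$$H[v]-\gamma\|v\|^2=\sum_jH_j[b_j(v)]\qquad(v\in X). \tag{3.1}$$
*If $r$ is semidefinite, all $R_j$ can be taken to be zero.*

*Proof.* Add the block $H\succeq0$ to (1.1). Replace each block with ${\rm rank}\,R_j\in\{1,2\}$ by one or two semidefinite blocks. Let $\mathcal D$ be the feasible set, which we may assume nonempty. We allow the variables to range over an affine subspace.

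Suppose that some block takes no value in the interior of its cone on $\mathcal D$. Its value at a relative interior point of $\mathcal D$ then vanishes, as a form, at an isotropic vector $e\ne0$. The affine function $\mathcal L_j(\cdot)[e]$ is nonnegative on $\mathcal D$, so it vanishes on all of $\mathcal D$. By Lemma 3.3 we can replace the block by linear equations together with either a smaller block or a semidefinite block with an extra variable $t$. The feasible pairs $(H,\gamma)$ do not change.

Each such step lowers the total size of the blocks with $R_j\ne0$, or preserves it and lowers the total size of the other blocks. So the process ends. Averaging finitely many feasible points then gives a Slater point.

For $v\in X$, the affine function $H[v]-\gamma\|v\|^2$ of the variables is nonnegative on $\mathcal D$. By conic duality it equals $\beta+\sum_j{\rm tr}(\mathcal L_jB_j)$, with $\beta\ge0$ and $B_j\in\mathcal K(R_j)^*$. The convex cone generated by the matrices $bb^*$ with $b$ isotropic has a compact base, so it is closed and equals $\mathcal K(R_j)^*$. By Carathéodory's theorem, $B_j$ is a sum of a bounded number of such matrices.

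Select these vectors $b$, and $\sqrt\beta$, semialgebraically in $v$. After renumbering, this gives (3.1) for all feasible pairs. If $\gamma<r(H)$, take a feasible pair $(H,\gamma')$ with $\gamma'>\gamma$. The remaining term $(\gamma'-\gamma)\|v\|^2$ has the required form, with $b(v)=v$ and $R=0$. ∎

### 3.3. The local contribution of one block

Let $b$ be a real analytic map from a connected open subset of $\mathbb R^D$ to $\mathbb C^N$. Assume that its values span $\mathbb C^N$ and are $R$-isotropic, where $R\ne0$. Then ${\rm rank}\,R\ge3$, since otherwise a nonzero linear form would vanish on $b$.

Differentiating $b^TRb=0$ shows that, for each $x$, the function $z\mapsto b(x)^TRb(x+z)$ vanishes at $z=0$ to order at least two. Let $h\ge2$ be the smallest order that occurs. It is finite because the values of $b$ span. Call $x$ *ordinary* if the order at $x$ is $h$. The ordinary points form a dense open set, which does not depend on the analytic coordinates.

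Suppose that $0$ is ordinary, and let $\kappa\ne0$ be the Taylor part of degree $h$ of $b(0)^TRb(z)$. This is a complex-valued homogeneous polynomial on $\mathbb R^D$. Taylor expansion about $\epsilon z'$ gives
$$\epsilon^{-h}\,b(\epsilon z')^TR\,b(\epsilon z)\to\kappa(z-z')\qquad(\epsilon\to0). \tag{3.2}$$

**Lemma 3.5.** *In this setting, let $H_\nu\in\mathcal K(R)$ and $\epsilon_\nu\downarrow0$. Suppose that $f_\nu(z)=H_\nu[b(\epsilon_\nu z)]$ converges pointwise to a polynomial $f$ of degree at most four, with quartic part $f_4$. If $f$ is not sos, then $h=2$, the form $\kappa$ vanishes at every zero of $f_4$, and*
$$f(z)=\sigma(z)+P(z,\kappa(z)).$$
*Here $\sigma$ is sos, and $P$ is a real polynomial of degree at most two on $\mathbb R^D\times\mathbb C$ with $P(z,\kappa(z))\ge0$ for all $z$.*

*Proof.* Assume that $f$ is not sos. In particular $f\ne0$.

*Step 1: passing to the limit.* Take $b_\nu(z)=E_\nu^{-1}b(\epsilon_\nu z)\to\hat b(z)$ from Lemma 2.3, and put
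$$R_\nu=\epsilon_\nu^{-h}E_\nu^TRE_\nu,\qquad G_\nu=E_\nu^*H_\nu E_\nu\in\mathcal K(R_\nu).$$
Then $f_\nu=G_\nu[b_\nu]$. Since the values of $\hat b$ span, (3.2) shows that $R_\nu$ converges to a matrix $\hat R$ with
$$\hat b(z')^T\hat R\,\hat b(z)=\kappa(z-z'). \tag{3.3}$$
Thus $\hat R\ne0$ and $\hat b$ is $\hat R$-isotropic, so ${\rm rank}\,\hat R\ge3$.

Choose $t_\nu$ for $(G_\nu,R_\nu)$ by (2.1), and put $c_\nu=(\|G_\nu\|+|t_\nu|)^{-1}$. Since $f\ne0$, the $c_\nu$ are defined and bounded for large $\nu$. Along a subsequence,
$$c_\nu\to c\ge0,\qquad c_\nu(G_\nu,t_\nu)\to(G,t)\ne(0,0),\qquad G[\hat b]=cf .$$
The real quadratic forms
$$A_\nu(v)=c_\nu\big(G_\nu[v]+t_\nu\,{\rm Re}\,v^TR_\nu v\big)$$
and their limit $A(v)=G[v]+t\,{\rm Re}\,v^T\hat Rv$ have at most one negative eigenvalue. Hence $G\in\mathcal K(\hat R)$.

If $t=0$, every eigenvalue of $A$ has even multiplicity, so $G$ is positive semidefinite and nonzero. Then $G[\hat b]\not\equiv0$, so $c>0$ and $f$ is sos. Therefore $t\ne0$.

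Let $K=\ker\hat R$. The form $G$ is nonnegative on $K$, and by Lemma 3.3 its zeros in $K$ lie in $\ker G$. So the Schur complement
$$G_1[v]=\min_{u\in K}G[v+u]$$
is a well-defined Hermitian form. It depends only on $\hat Rv$, belongs to $\mathcal K(\hat R)$, and satisfies $G-G_1\succeq0$.

*Step 2: a zero at infinity forces a sum of squares.* We show that there is no $\xi\in\mathbb R^D$ with
$$\kappa(\xi)\ne0\qquad\text{and}\qquad \varrho^{-2h}\,c\,f(\varrho\xi)\to0\quad(\varrho\to\infty). \tag{3.4}$$
Suppose that there is one. By (3.3), $\varrho^{-h}\hat b(z)^T\hat R\,\hat b(\varrho\xi)\to\kappa(\xi)$ for every $z$. Hence $\varrho^{-h}\hat b(\varrho\xi)$ converges modulo $K$ to an $\hat R$-isotropic vector $e$ with
$$e^T\hat R\,\hat b(z)=\kappa(\xi)\ne0\qquad\text{for all }z. \tag{3.5}$$
From $0\le G_1[\hat b]\le cf$ and (3.4) we get $G_1[e]=0$. Choose the representative $e$ so that $G[e]=0$. Lemma 3.3 gives $e^*G=\tau e^T\hat R$. The bilinear form of $A$ therefore satisfies
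$$A(\lambda e,v)={\rm Re}\big(\beta\,e^T\hat Rv\big),\qquad\beta=\bar\lambda\tau+\lambda t .$$
Since $t\ne0$, we can choose $\lambda\in\{1,i\}$ with $\beta\ne0$.

Now $A$ vanishes at $\lambda e$ but has nonzero gradient there. So $\lambda e$ is a limit of vectors at which $A$ is negative. Along a further subsequence there are vectors $a_\nu\to\lambda e$ with $A_\nu(a_\nu)<0$. Write $A_\nu(a_\nu,v)={\rm Re}\,\ell_\nu(v)$ with $\ell_\nu$ complex linear. By (3.5),
$$\ell_\nu(b_\nu(z))\to\beta\kappa(\xi)\ne0\qquad\text{for all }z .$$

Because $A_\nu$ has only one negative eigenvalue, it is positive semidefinite on the real hyperplane ${\rm Re}\,\ell_\nu=0$. The $R_\nu$-isotropic vector
$$y_\nu(z)=i\,\overline{\ell_\nu(b_\nu(z))}\;b_\nu(z)$$
lies in this hyperplane, and
$$|\ell_\nu(b_\nu(z))|^2f_\nu(z)=c_\nu^{-1}A_\nu(y_\nu(z)).$$
The right side is a sum of squares of real-linear functions of $y_\nu(z)$. These functions belong, before the substitution $z\mapsto\epsilon_\nu z$, to the fixed space spanned by the real and imaginary parts of the entries of $bb^*$. By Lemma 2.3, the limit $|\beta\kappa(\xi)|^2f$ is sos. This is a contradiction.

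*Step 3: conclusion.* Since (3.4) has no solution, we have $c>0$ and $h=2$, and $f_4(\xi)\ne0$ whenever $\kappa(\xi)\ne0$. Write
$$f=c^{-1}(G-G_1)[\hat b]+c^{-1}G_1[\hat b].$$
The first term is sos. The second is nonnegative and is a Hermitian form in $\hat R\,\hat b(z)$. By (3.3), the components of $\hat R\,\hat b(z)$ are linear combinations of translates of $\kappa$. Since $h=2$, they are combinations of $\kappa(z)$ and affine functions. This gives $P$. ∎

### 3.4. Lower bounds and the main theorem

For $l\in\{1,2\}$, consider the following condition.

> $(\mathrm R_l)$ There are a smooth point $x\ne0$ of $X$ and $l$ linear combinations $s=(s_1,\ldots,s_l)$ of the forms $v^TS_jv$ whose restriction to the tangent space $T_xX$ is admissible.

The next lemma extracts from any Karow-type bound a certificate that involves only polynomials of degree two.

**Lemma 3.6.** *Assume $(\mathrm R_l)$, and let $r$ be a Karow-type bound with factor $C$. Then there are an admissible $q:\mathbb C^d\to\mathbb C^l$ and finitely many real-linear maps $L_0=0,L_1,\ldots,L_J:\mathbb C^l\to\mathbb C$ with the following property.*

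*For every positive semidefinite Hermitian form $g(v_0,z,w)$ on $\mathbb C\times\mathbb C^d\times\mathbb C^l$, with $\mu=\inf_zg(1,z,q(z))$, there is an identity*
$$g(1,z,w)-\frac\mu C={\rm Re}\,t^T(w-q(z))+\sum_{j=0}^JP_j(z,w). \tag{3.6}$$
*Here $t\in\mathbb C^l$, and $P_j$ is a real polynomial of degree at most two that is nonnegative wherever $L_j(w-q(z))=0$. If $r$ is semidefinite, one can take $J=0$.*

*Proof.* *Step 1: the base point.* Take the maps $b_j$ of Lemma 3.4. Choose a linear form $v_0$ that equals $1$ at the point in $(\mathrm R_l)$. Near this point, $X\cap\{v_0=1\}$ is a complex manifold. Admissibility is an open condition, so it holds at all nearby points.

Choose a connected open piece $M$ of this manifold on which admissibility holds and all $b_j$ are analytic. Restrict each $R_j$ to the span of $b_j(M)$. Fix a point $x\in M$ that is ordinary for every $b_j$ whose restricted $R_j$ is nonzero.

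Write $\ker v_0=T_xM\oplus W$ and identify $T_xM$ with $\mathbb C^d$. Every vector has the form $v=v_0x+z+u$ with $z\in T_xM$ and $u\in W$. Near $x$, the manifold $M$ is a graph $\phi(z)=x+z+O(\|z\|^2)$, with remainder in $W$. In the coordinates $z$, let $\kappa_j$ be the form (3.2) belonging to $b_j$. These forms are now fixed, before $g$ is chosen.

Let $s(\cdot,\cdot)$ be the symmetric bilinear map of $s$, and put
$$q(z)=s(z),\qquad w=-2s(x,u).$$
Since $s(x,\cdot)$ vanishes on $T_xX=\mathbb Cx\oplus T_xM$, the tuple $q$ is admissible. With $D_\epsilon v=v_0x+\epsilon z+\epsilon^2u$, we have
$$\epsilon^{-2}s(D_\epsilon v)=q(z)-v_0w+O(\epsilon\|v\|^2). \tag{3.7}$$

*Step 2: the test matrices.* Regard $g$ as a form on $\mathbb C^n$, and let $\delta>0$. For all small $\epsilon>0$,
$$g(v)+\delta\|v\|^2>\mu\,\frac{\|D_\epsilon v\|^2}{\|x\|^2}\qquad\text{whenever } 0\ne D_\epsilon v\in X .$$
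Otherwise, (3.7) and compactness would give a unit vector with $q(z)=v_0w$ and $g(v)+\delta\le\mu|v_0|^2$. This contradicts the definition of $\mu$ if $v_0\ne0$, and it contradicts $g\ge0$ if $v_0=0$.

Define $H\succ0$ by $H[D_\epsilon v]=g(v)+\delta\|v\|^2$. Then $\widetilde m(H)>\mu/\|x\|^2$. So (3.1) holds with $\gamma=\mu/(C\|x\|^2)$.

*Step 3: the limit.* Evaluate (3.1) at $\phi(\epsilon z)$, and let $\delta$ and $\epsilon$ tend to zero along a sequence allowed by Step 2. The vector $D_\epsilon^{-1}\phi(\epsilon z)$ stays bounded. By (3.7), its coordinates $(v_0,z,w)$ tend to $(1,z,q(z))$. Thus the left side tends to $p(z)-\mu/C$, where $p(z)=g(1,z,q(z))$.

The terms on the right are nonnegative, hence pointwise bounded. By Lemma 2.3, along a subsequence they converge to polynomials $f_j$ with
$$p-\mu/C=\sum_jf_j,\qquad 0\le f_j\le p .$$
The quartic part of $p$ vanishes on $Z=q^{-1}(0)$. So each $f_j$ has degree at most four, and its quartic part vanishes on $Z$.

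If the restricted $R_j$ is zero, then $f_j$ is sos by Lemma 2.3. Apply Lemma 3.5 to the other terms. This yields
$$p-\mu/C=\sigma+\sum_j\widetilde P_j(z,\kappa_j(z)),$$
where $\sigma$ is sos, $\deg\widetilde P_j\le2$, and every term is nonnegative. The sum runs over those $j$ for which $\kappa_j$ is quadratic and vanishes on $Z$, and some terms may be zero. By Lemma 2.4(1), these $\kappa_j$ equal $L_j\circ q$ for real-linear maps $L_j$, which do not depend on $g$. Put $P_j(z,w)=\widetilde P_j(z,L_jw)$.

Since $\sigma\le p$, the polynomials that are squared in $\sigma$ have degree at most two, and their quadratic parts vanish on $Z$. By Lemma 2.4(1), they are real-affine functions of $(z,q(z))$. Hence $\sigma=P_0(z,q(z))$ for an everywhere nonnegative $P_0$ of degree at most two. Lemma 2.4(2) now gives (3.6). ∎

**Lemma 3.7.** *If $(\mathrm R_1)$ holds, then $\alpha_{\rm sd}\ge2$.*

*Proof.* Let a semidefinite bound have factor $C$, and apply Lemma 3.6. Choose coordinates $z=(z_1,z')$ with $q=z_1^2+\cdots+z_\rho^2$, and take
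$$g=|z_1-v_0|^2+N\big(|w|^2+\|z'\|^2\big).$$
If $g(1,z,q(z))\le1$, then $|z_1|^2\le|q(z)|+\|z'\|^2\le N^{-1/2}+N^{-1}$. Hence $\mu\to1$ as $N\to\infty$.

Average (3.6) over the two points with $w=0$, $z'=0$ and $z_1=(1\pm i)/2$. At both points $g=1/2$, and $q=\pm i/2$. Since $P_0\ge0$, we get $1/2-\mu/C\ge0$. Thus $C\ge2$. ∎

**Lemma 3.8.** *If $(\mathrm R_2)$ holds, then $\alpha_{\rm K}=\infty$.*

*Proof.* Suppose that a Karow-type bound has factor $C$, and take $q$ and the $L_j$ from Lemma 3.6.

*Step 1: a direction generic for all $L_j$.* For each real-linear $L:\mathbb C^2\to\mathbb C$, we have $L(\mathbb Ce)=L(\mathbb C^2)$ for all $e$ in a dense open set. To see this, write $L=\ell+\overline{\ell'}$ with $\ell$ and $\ell'$ complex linear. The real determinant of $\lambda\mapsto L(\lambda e)$ is $|\ell(e)|^2-|\ell'(e)|^2$. If this is not identically zero, the claim follows. Otherwise $\ell'$ is a multiple of $\ell$, so $L$ factors through $\ell$, and the claim follows again.

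The image of $q$ is dense in $\mathbb C^2$, because it is a complex cone and $q_1/q_2$ is a nonconstant rational function. So we can choose $e=q(a)\ne0$ that works for every $L_j$.

Change coordinates in $\mathbb C^2$ so that $e=(1,0)$. Write $z=ya+z'$, with $y\in\mathbb C$ and $z'$ in a complement of $\mathbb Ca$. Then $q(ya)=(y^2,0)$. By the choice of $e$, there are real-linear maps $K_j:\mathbb C\to\mathbb C$ with
$$L_j(K_jy,\,y)=0\qquad(y\in\mathbb C). \tag{3.8}$$

*Step 2: one functional that is positive for every block.* Let $\eta>0$. Choose a finite set $Y=-Y\subset\mathbb C$ on which $|y^2-1|^2\le\eta$, and on which no nonzero real polynomial of degree at most four vanishes. For a real polynomial $P(y,\omega)$ of degree at most two on $\mathbb C^2$, put
$$\Phi(P)=\frac1{|Y|}\sum_{y\in Y}P(y,y^2).$$
We claim that for all sufficiently small $\delta>0$ and every $j$,
$$P\ge0\ \text{ on the graph }\ \omega=y^2+\delta K_jy\quad\Longrightarrow\quad\Phi(P)\ge0. \tag{3.9}$$

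Let $\mathcal V$ be the space of those $P$ that contain neither of the monomials $y^2$ and $\bar y^2$. The substitution $\omega=y^2$ sends the remaining monomials in $y,\bar y,\omega,\bar\omega$ to distinct monomials. Hence the evaluations at the points $(y,y^2)$, $y\in Y$, span $\mathcal V^*$, and $\Phi$ is a combination of them with strictly positive weights. For small $\delta$ it follows that, on $\mathcal V$,
$$\Phi(P)=\sum_{y\in Y}\pi_{j,y}\,P(y,\,y^2+\delta K_jy)\qquad\text{with all }\pi_{j,y}>0 .$$
Both sides also vanish on the polynomials ${\rm Re}\,t(\omega-y^2-\delta K_jy)$, $t\in\mathbb C$; for the left side this uses $Y=-Y$. These polynomials form a complement of $\mathcal V$. So the identity holds for all $P$, which proves (3.9). Fix such a $\delta$.

*Step 3: the test form.* Take
$$g=|w_1-v_0|^2+N\big(|w_2-\delta y|^2+\|z'\|^2\big).$$
In (3.6), substitute $z=ya$ and $w=(\omega,\delta y)$. Then $g=|\omega-1|^2$ and $w-q(z)=(\omega-y^2,\delta y)$. By (3.8), $P_j$ becomes a polynomial that is nonnegative on the $j$th graph in (3.9). The functional $\Phi$ annihilates the multiplier term. Applying $\Phi$ to (3.6) therefore gives
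$$\eta-\mu/C\ge0 .$$

Finally, $\mu\to1$ as $N\to\infty$. Indeed, $z=0$ gives $\mu\le1$. Consider any points $z=z_N$ with $g(1,z,q(z))\le1$. Then $z'\to0$, and
$$q_1(z)=y^2+O\big(|y|\,\|z'\|+\|z'\|^2\big)$$
is bounded, so $y$ is bounded. Hence $q_2(z)\to0$. Since $q_2(z)-\delta y\to0$, also $y\to0$. Thus $|q_1(z)-1|^2\to1$.

It follows that $C\ge1/\eta$ for every $\eta>0$, which is impossible. ∎

The lemmas combine into the main result.

**Theorem 3.9.** *Let $S_0,\ldots,S_k\in{\rm Sym}(n)$, with $n\geq 2$ and $X\ne\{0\}$.*

1. *Let $k=0$. If ${\rm rank}\,S_0\le4$, then $\widetilde m$ is a semidefinite bound. If ${\rm rank}\,S_0\ge5$, then $\alpha_{\rm sd}=2$.*
2. *Let $k\ge1$. If $(\mathrm R_2)$ holds, then $\alpha_{\rm K}=\alpha_{\rm sd}=\infty$. Condition $(\mathrm R_2)$ holds whenever*
$${\rm rank}\,S_0\ge2k+7\qquad\text{and}\qquad{\rm rank}(S_1+tS_0)\ge2k+5\quad\text{for all }t\in\mathbb C. \tag{3.10}$$
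*In particular, it holds for generic constraints when $n\ge2k+7$.*

*Proof.* At a smooth point of $X$, the tangent space has codimension at most $k+1$. Restriction to it lowers the rank of a quadratic form by at most $2k+2$. So $k=0$ and ${\rm rank}\,S_0\ge5$ imply $(\mathrm R_1)$, and (3.10) implies $(\mathrm R_2)$. For generic matrices, $S_0$ is invertible and $S_0^{-1}S_1$ has distinct eigenvalues, so every rank in (3.10) is at least $n-1$ and ${\rm rank}\,S_0=n$. Now apply Lemmas 3.1, 3.2, 3.7 and 3.8. ∎

For the maximum in $(\mathcal P)$, the theorem limits how much of the gap to the unconstrained value can be closed.

**Corollary 3.10.** *Let $r$ be a Karow-type bound, let $\overline m(H)=-r(-H)$, and let $0\le\theta\le1$. Suppose that for all Hermitian $H$,*
$$m(H)\le\overline m(H)\le\lambda_{\max}(H)-\theta\big(\lambda_{\max}(H)-m(H)\big).$$
*If $k=0$, ${\rm rank}\,S_0\ge5$ and $r$ is semidefinite, then $\theta\le1/2$. If $(\mathrm R_2)$ holds, then $\theta=0$.*

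*Proof.* For $H\succeq0$, the hypothesis applied to $-H$ gives
$$\widetilde m(H)\ge r(H)\ge(1-\theta)\lambda_{\min}(H)+\theta\,\widetilde m(H)\ge\theta\,\widetilde m(H).$$
So $r$ has factor $1/\theta$ if $\theta>0$. ∎

**Remark 3.11.** The theorem concerns programs that are jointly convex in $H$ and the auxiliary variables. It does not exclude algorithms for a given $H$, or matrix inequalities in which $H$ multiplies a variable. The bound of [13] is also outside Definition 1.1, because it optimizes nonconvexly over a continuum of combinations of the constraints.

## 4. Applications

### 4.1. Constraints from structured matrix polynomials

Let $P$ be a T-palindromic, T-antipalindromic, T-even or T-odd matrix polynomial of degree $d\ge1$ and size $N\times N$. Let $\lambda\notin\{0,\pm1\}$ be such that $M=P(\lambda)^{-1}$ exists. The structured eigenvalue backward error is $m(H)^{-1/2}$ for a particular $H$ and particular constraints $S_0,\ldots,S_k$ on $\mathbb C^{(d+1)N}$; see [13, Theorems 4.1 and 4.5].

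**Corollary 4.1.** *For these constraints, $\alpha_{\rm sd}=2$ if $k=0$ and $N\ge3$. If $k\ge1$ and $N\ge k+4$, then $\alpha_{\rm K}=\infty$.*

*Proof.* Put $\Lambda=[1,\lambda,\ldots,\lambda^d]$. By the formulas in [13], every nontrivial combination of the constraints is congruent to
$$\Lambda^T\Omega\otimes M^T+\Omega^T\Lambda\otimes M$$
for a nonzero row vector $\Omega$. In the T-even and T-odd cases, $\Omega$ has a zero entry, while $\Lambda$ has none. In the other two cases, reversing $\Omega$ gives $\pm\Omega$, and the same property for $\Lambda$ would force $\lambda^2=1$. So $\Omega$ and $\Lambda$ are linearly independent, and the combination has rank $2N$ (compare [13, Lemma 4.2]). Theorem 3.9 applies. ∎

The corollary concerns these constraints with arbitrary $H$. It shows that a Karow-type formula for the backward errors in the second range would have to use the special form of their matrix $H$.

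### 4.2. Multipliers for real and skew-symmetric perturbations

For a perturbation class $\mathcal S\subseteq\mathbb C^{n,n}$, let $\mathcal M(\mathcal S)$ be the cone of all valid quadratic multipliers. These are the Hermitian forms on $\mathbb C^n\times\mathbb C^n$ that are nonnegative at $(x,\Delta x)$ for all $x\in\mathbb C^n$ and all $\Delta\in\mathcal S$ with $\|\Delta\|\le1$.

The $\mu$-values for real and for complex skew-symmetric perturbations have one-parameter formulas [14, 11]. Nevertheless, their multiplier cones have no description by linear matrix inequalities once $n\ge5$.

**Corollary 4.2.** *Let $n\ge5$, and let $\mathcal S$ consist of the real, the real skew-symmetric, or the complex skew-symmetric matrices. Then $\mathcal M(\mathcal S)$ is not the projection of the solution set of any linear matrix inequality.*

*Proof.* Let $x\ne0$. We claim that a contraction $\Delta\in\mathcal S$ with $\Delta x=ix$ exists if and only if $x^Tx=0$.

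For skew-symmetric $\Delta$, necessity follows from $x^T\Delta x=0$. For a real contraction, $\|\Delta x\|=\|x\|$ gives $\Delta^T\Delta x=x$, so $x^Tx=(\Delta x)^T\Delta x=-x^Tx$. Conversely, if $x=a+ib$ with real $a,b$ and $x^Tx=0$, take $\Delta=(ab^T-ba^T)/\|a\|^2$.

By the claim and compactness, for $k=0$ and $S_0=I_n$,
$$\widetilde m(H)=\sup\big\{\gamma:\ H[x]-\gamma\|x\|^2+\tau\|y-ix\|^2\ \text{ lies in }\mathcal M(\mathcal S)\text{ for some }\tau\in\mathbb R\big\}.$$
A semidefinite description of $\mathcal M(\mathcal S)$ would give $\alpha_{\rm sd}=1$, contrary to Theorem 3.9. ∎

### 4.3. Product vectors

Fawzi [7] proved that the separable states on $\mathbb C^a\otimes\mathbb C^b$, with $a,b\ge2$ and $a+b>5$, have no exact semidefinite representation. From size $4\times4$ on, relative approximation fails as well.

**Corollary 4.3.** *Let $X$ be the cone of product vectors in $\mathbb C^a\otimes\mathbb C^b$, with $a,b\ge4$. Then $\alpha_{\rm K}=\alpha_{\rm sd}=\infty$.*

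*Proof.* The cone $X$ is cut out by the $2\times2$ minors of an $a\times b$ matrix $v$. At $x=e_1e_1^T$, the tangent space consists of the matrices supported on the first row and column. On it, the minor $v_{1j}v_{j1}-v_{11}v_{jj}$ restricts to $v_{1j}v_{j1}$. Take
$$q_1=\sum_{j=2}^4v_{1j}v_{j1},\qquad q_2=\sum_{j=2}^4j\,v_{1j}v_{j1}.$$
Then $q_1$ has rank $6$, and every $q_2+tq_1$ has rank at least $4$. So $(\mathrm R_2)$ holds. ∎

## 5. Conclusion

For one symmetric constraint of rank at least five, semidefinite bounds approximate the minimal Rayleigh quotient within every factor greater than $2$ and within no factor smaller than $2$. For two or more constraints satisfying $(\mathrm R_2)$, no finite factor is possible, even with finitely many instances of Karow's problem as building blocks.

Three questions remain open here: whether the factor $2$ is attained, what happens for several constraints when $(\mathrm R_2)$ fails, and whether $l+1$ constraints are separated in the same way from $l$ constraints for every $l\ge2$.
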